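# Worst-Case Limits of Agent-Agnostic Taxi Dispatch

Claude

*Autonomous unpublished manuscript*

***Abstract*—A scalable way to dispatch taxis is to compute a value table from customer data alone and let a matching step settle conflicts between vehicles. Rivière, Rahili, and Chung study how accurately a fleet can estimate such an agent-agnostic table. We ask how much profit this architecture can guarantee when estimation is exact and the table may be chosen freely. We consider finite-horizon markets with known requests, nonnegative rewards, and cells fine enough to identify the last request served. The $N$ taxis start at worst-case cells unknown to the table, move only by serving requests, and face a choice in at most $h$ steps. Write the best guarantee as a fraction $\kappa/N$ of the optimal profit. Deterministic tables have $\kappa=1$. Independent randomization at each cell, as in log-linear learning, gives $\kappa=\Theta(N^{2^{-h}})$ with absolute constants. A randomly drawn table gives $\kappa=\Theta(N^{1/(h+1)})$ for each fixed $h$, and a randomized Bellman recursion attains this order. The last limit also binds taxi-specific plans with memory, and it persists up to a factor $O(N^{\epsilon})$ on maps of polynomial size. For fixed $N$ and $h\to\infty$, the value of $\kappa$ for shared tables tends to $1$. We also give a two-cell example in which the original assignment rule, with exact values, earns nothing while greedy dispatch is optimal.**

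***Index Terms*—Autonomous Vehicles, Distributed Algorithms, Dynamic Programming, Lower Bounds**

## I. Introduction

The joint state space of a taxi fleet grows exponentially with the number of vehicles, so dispatch systems usually plan in two layers. The first layer assigns a value to each cell of the map. The second matches taxis to current requests using those values [1], [2]. In the hybrid method of Rivière, Rahili, and Chung [1], the first layer is an agent-agnostic Markov Decision Process (MDP), built from customer data with no reference to the fleet. The second layer is a potential game solved by log-linear learning [3].

The analysis in [1] concerns the distance between each taxi's estimate and the Bellman table $Q^*$. It does not bound profit, and the authors leave unexplained why a greedy rule sometimes beats their method. This paper determines how far the architecture can be improved in the worst case. We remove all estimation error, allow any table in place of $Q^*$, and allow conflicts to be resolved perfectly. The loss that remains depends on where randomness enters the plan.

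Literature Review: It is well known that vehicles following one value function may crowd into one cell. The successor [4] of [1] counters this with repositioning moves that respond to nearby taxis, and other controllers use prices that depend on current supply [5]. Mo et al. [6] show that a common admission threshold can lose revenue proportional to the fleet size. On the positive side, static pricing earns at least half of the optimal long-run revenue in stochastic vehicle-sharing networks [7]. A class of index policies also has value decomposition error $O(\sqrt N)$ [8]. These works do not address the best table against an unknown fleet configuration.

The closest results concern a single decision. In distributed submodular maximization, greedy agents that see none of each other's choices guarantee only order $1/N$ of the optimum [9], [10]. Further lower bounds without communication appear in [11]. Square-root losses arise for greedy candidate lists [12] and for oblivious routing in directed graphs [13], [14]. Our orders $1$ and $\sqrt N$ for $h=1$ are in line with that literature, and we claim no novelty for them. To our knowledge, the dependence on the number of successive decisions has not been determined. We show that the one-shot $\sqrt N$ guarantee is already unattainable at $h=2$, and we find the exponents that replace it.

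Several of our tools have precedents. Hiding one useful item among common ones is standard in communication lower bounds for matching [15], [16]. We shrink the hard instances with designs in the style of Nisan and Wigderson [17]. Our candidate lists are representative families in the sense of [18], and their exchange property is akin to the one behind greedy optimization of tree coverage [19]. The contrast between randomizing actions and randomizing value functions is familiar from exploration in reinforcement learning [20], [21]. Here it arises with nothing left to learn.

Main Contributions: Table I summarizes the results for the model of Section II. A value $\kappa$ means that $N$ taxis can be guaranteed a fraction $\kappa/N$ of the optimal profit. The depth $h$ is the number of steps at which a choice exists.

**TABLE I. Effective fleet size $\kappa$ for $N$ taxis and depth $h\ge1$**

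| Policy class | Achievable | Cannot be exceeded |
|---|---|---|
| Deterministic table | $1$ | $1$ |
| Independent draws at each cell | $N^{2^{-h}}/600$ | $4N^{2^{-h}}$ |
| Random shared table | $(1-1/e)\lfloor N^{1/(h+1)}\rfloor$ | $(h+1)N^{1/(h+1)}$ |
| Random taxi-specific routes | $(1-1/e)\lfloor N^{1/(h+1)}\rfloor$ | $(h+1)N^{1/(h+1)}$ |

Our contributions are the following.

- We prove limits that hold for every table in each class and every way of resolving conflicts.
- We give a randomized Bellman recursion that attains the exponent $1/(h+1)$ for arbitrary nonnegative rewards, using one shared table and ordinary maximum-weight matching.
- We separate the two kinds of randomization. At depth $\lceil\log_2\log_2N\rceil$, independent draws have $\kappa\le8$, while a random table has $\kappa=N^{\Omega(1/\log\log N)}$.
- We show that, when the depth is unrestricted, no random shared table has a better worst-case guarantee than following the single-taxi Bellman action.

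Section II sets up the model. Section III proves the limits and the guarantees. Section IV gives examples, and Section V lists what remains open.

## II. Mathematical Preliminaries

### A. Notation and Definitions

We write $[n]=\{1,\dots,n\}$, and $X+e$ and $X-e$ for adding and removing an element. For a set function $f$, let $f(Y\mid X)=f(X\cup Y)-f(X)$. A monotone $f$ is submodular if $f(e\mid X)$ is nonincreasing in $X$. A family of sets is laminar if any two members are nested or disjoint. A $p$-sample of a set keeps each element independently with probability $p$.

### B. Market Formulation

A *market* consists of disjoint finite sets of cells $S_0,\dots,S_T$. The cells of $S_0$ are starting positions. For $t\ge1$, each element of $S_t$ is a request of step $t$, identified with its drop-off cell.

A taxi at $s\in S_{t-1}$ has a possibly empty set $C(s)\subseteq S_t$ of available requests. A pair $(s,c)$ with $c\in C(s)$ is an *option* of step $t$. It pays a reward $r(s,c)\ge0$, which includes the pickup cost and any discount factor. Step $t$ is a *decision step* if $|C(s)|\ge2$ for some $s\in S_{t-1}$. The *depth* of the market is its number of decision steps.

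The fleet starts at a tuple $U$ of $N$ distinct cells of $S_0$. At each step, taxis are matched to distinct available requests, and the total reward is denoted by $J(U)$. A *route* is a path of options, which may stop early. The benchmark $\mathrm{OPT}(U)$ is the largest total reward of cell-disjoint routes starting from $U$. A dispatcher who knows $U$ can earn it by solving a minimum-cost flow problem.

### C. Policy Formulation

A taxi is *contested* at a step if one of its available requests is also available to another taxi.

A *cell policy* draws a map $\pi$ that assigns to each cell $s$ a request in $C(s)$ or no request. An uncontested taxi at $s$ serves $\pi(s)$. Contested taxis may be matched by any rule, even one that sees the whole fleet. We distinguish three classes:

- **det**: the map $\pi$ is deterministic.
- **ind**: the values $\pi(s)$ are independent across cells.
- **cor**: the map $\pi$ has an arbitrary joint distribution.

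A *route policy* (**rte**) draws a route for every pair of a taxi index and a starting cell, with an arbitrary joint distribution. Each taxi follows its route until it is first contested. From then on it may be controlled arbitrarily. Every cell policy is a route policy.

These classes contain the method of [1] with an exact table. There the assignment maximizes the potential $\Phi=\sum_i Q(s^i,c^i)$, in which a taxi without a customer of its own contributes zero. The term of an uncontested taxi separates from the rest. Exact maximization, with ties broken in a fixed way at each cell, is therefore in **det**. Under the stationary law of log-linear learning at temperature $\tau$, an uncontested taxi independently picks $c$ with probability proportional to $e^{Q(s,c)/\tau}$. That rule is in **ind** for every $\tau$.

The *effective fleet size* $\kappa_{\mathcal P}(N,h)$ of a class $\mathcal P$ is the supremum of all $\kappa$ for which every market of depth at most $h$ admits a policy in $\mathcal P$ with

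$$\mathrm E\,J(U)\ \ge\ \frac{\kappa}{N}\,\mathrm{OPT}(U)\qquad\text{for every start } U. \tag{1}$$

### D. Assumptions

The formulation rests on four assumptions.

**Assumption 1.** *The market is deterministic and known, and its rewards are nonnegative.*

**Assumption 2.** *A taxi moves only by serving a request, and an unmatched taxi earns nothing afterwards.*

**Assumption 3.** *Taxis start in distinct cells, and a cell identifies the request last served.*

**Assumption 4.** *The map $\pi$, or the collection of routes, may depend on the market and on $N$ but is drawn without knowledge of $U$.*

Assumption 1 removes the learning problem. Under Assumption 2, any permitted waiting or repositioning must be listed as zero-reward requests. In our hard markets each location offers requests at only one step, so waiting would not help. Assumption 3 is needed for the guarantees. It only strengthens the limits, because a table on coarser cells is a special case. Assumption 4 expresses that the plan is agent-agnostic. It excludes tables that are recomputed from the current positions of the fleet.

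## III. Main Results

We first construct hard markets and then give policies that match them.

### A. Limits of Agent-Agnostic Policies

Let $G$ be a directed graph with layers $V_0,\dots,V_h$, in which every vertex outside $V_h$ has a nonempty set of children in the next layer. Define a market $M(G)$ with $T=2h$ as follows:

- $S_{2j}=V_j$, and $S_{2j+1}$ is the set of edges leaving $V_j$.
- A vertex $v$ has its outgoing edges as available requests.
- An edge $(v,w)$ has the single available request $w$.
- The last step pays $1$, and all other steps pay $0$.

This market has depth at most $h$, and $J(U)$ is the number of taxis that reach $V_h$. A taxi at a vertex is never contested. If several taxis head for the same child, at most one continues.

The market fits the reward model of [1]. Give each vertex $v$ two points $p_v$ and $q_v$ in the plane, with all points farther apart than the sensing radius. Request $(v,w)$ runs from $p_v$ to $q_w$, and request $w$ runs from $q_w$ to $p_w$. Each fare equals the trip cost, plus a bonus at the last step.

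For a cell policy on $M(G)$, let $\pi(v)$ denote the child toward which $v$ sends its taxi, chosen arbitrarily if $v$ serves no request. Whatever rule resolves conflicts,

$$J(U)\le|\pi^h(U)|. \tag{2}$$

Call a subset of a layer *linked* if it can be joined to $V_h$ by vertex-disjoint paths. A linked start has $\mathrm{OPT}(U)=N$.

**Theorem 1.** *For all $N,h\ge1$, we have $\kappa_{\rm det}(N,h)\le1$ and $\kappa_{\rm ind}(N,h)\le4N^{2^{-h}}$.*

*Proof:* Let $d_1,\dots,d_h$ be positive integers. Put $m_0=N$ and $m_j=d_jm_{j-1}+d_j-1$. Let $V_h=[m_h]$. Let $V_{j-1}$ consist of all $d_j$-element subsets of $V_j$, each having its elements as children.

Fix a policy in **ind**. We construct linked sets $H_j\subseteq V_j$ of size $m_j$, starting from $H_h=V_h$. Suppose $H_j$ is given. Each $d_j$-subset $v$ of $H_j$ has an element $z(v)$ with $\mathbb P(\pi(v)=z(v))\le1/d_j$. By the pigeonhole principle, the map $v\mapsto v-z(v)$ takes some value $X_j$ at least

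$$\binom{m_j}{d_j}\Big/\binom{m_j}{d_j-1}=\frac{m_j-d_j+1}{d_j}=m_{j-1}$$

times. Let $H_{j-1}$ consist of $m_{j-1}$ such vertices. Their elements $z(v)$ are distinct members of $H_j$, so $H_{j-1}$ is linked.

Take $U=H_0$ and let $n_j=|\pi^j(U)|$. The set $\pi^{j-1}(U)$ lies in $H_{j-1}$ and is independent of the values of $\pi$ on $V_{j-1}$. Each of its vertices $v$ maps either into $X_j$ or to $z(v)$. Hence

$$\mathrm E\,n_j\le d_j-1+\mathrm E\,n_{j-1}/d_j .$$

Set $b_0=N$, $b_j=2\sqrt{b_{j-1}}$, and $d_j=\lceil\sqrt{b_{j-1}}\,\rceil$. Induction gives $\mathrm E\,n_j\le b_j=4(N/4)^{2^{-j}}$. The second claim now follows from (2).

For a deterministic policy, use one layer of choices with $d_1=2$. A probability of at most $1/2$ is then zero, so all of $U$ maps to the single element of $X_1$. ∎

Independence was essential in this proof. With a random table, an early cell can inspect the choices drawn at later cells and steer toward a favorable one. The next construction defeats such lookahead by making all branches look alike.

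**Theorem 2.** *Let $N\ge2$ and $h\ge1$. In each case below there is a market in which every route policy has a start $U$ with $\mathrm{OPT}(U)=N$ and the stated expected profit.*

*(a) The depth is $h$, and $\mathrm E\,J(U)\le(h+1)N^{1/(h+1)}$.*

*(b) The depth is $\lceil\log_2N\rceil$, and $\mathrm E\,J(U)\le1+\lceil\log_2N\rceil$.*

*(c) For any $\epsilon\in(0,1)$, the depth is $h$, there are at most $(2h+1)(2N)^{h+q^h}$ cells with $q=\lceil2^{2/\epsilon}\rceil$, and $\mathrm E\,J(U)\le2(h+1)N^{1/(h+1)+\epsilon}$.*

*Proof:* Let $k=\lceil\log_2N\rceil$. Suppose that $\xi_1,\dots,\xi_d\in[q]^k$, with $d\ge2$, are codewords any two of which agree in at most $\ell$ positions. The parameters are chosen at the end.

*The graph.* Let $B=[k]\times[q]^h$. For a word $a\in[d]^j$ with $0\le j\le h$, define

$$B_a=\{(m,l_1,\dots,l_h)\in B:\ l_i=\xi_{a_i}(m)\text{ for all } i\le j\}.$$

Layer $V_j$ consists of the pairs $(a,x)$ with $a\in[d]^j$ and $x\in\{0,1\}^{B_a}$. The children of $(a,x)$ are $(ab,\,x|_{B_{ab}})$ for $b\in[d]$. In particular, a starting cell is a string in $\{0,1\}^B$.

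*The start.* Draw $a^*\in[d]^h$ and $x\in\{0,1\}^B$ uniformly and independently. The set $B_{a^*}$ has exactly one element for each $m\in[k]$. Fix distinct strings $y^1,\dots,y^N\in\{0,1\}^k$. Taxi $i$ starts at the string $x^i$ obtained by adding $y^i$ modulo $2$ to the coordinates of $x$ in $B_{a^*}$. Each $x^i$ is uniform and independent of $a^*$.

If $a$ is a prefix of $a^*$, then $B_{a^*}\subseteq B_a$, so the strings $x^i|_{B_a}$ are distinct. The paths that spell $a^*$ are therefore disjoint, and $\mathrm{OPT}(U)=N$.

*Taxis that finish with word $a^*$.* By the same distinctness, such a taxi is never contested, so it follows its drawn route throughout. That route depends only on $i$, on $x^i$, and on the policy's randomness. It is therefore independent of $a^*$ and spells $a^*$ with probability at most $d^{-h}$.

*Taxis that finish with another word.* Such a taxi visits a vertex whose word is $a=a^*_1\cdots a^*_{j-1}b$ with $b\ne a^*_j$. There are $h(d-1)$ such words. For each of them,

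$$|B_a\cap B_{a^*}|=|\{m:\xi_b(m)=\xi_{a_j^*}(m)\}|\le\ell .$$

The strings $x^i|_{B_a}$ thus take at most $2^\ell$ values. Each vertex is a request and admits only one taxi.

Adding the two contributions and averaging over $(a^*,x)$, we find a start with

$$\mathrm E\,J(U)\le Nd^{-h}+h(d-1)2^{\ell}. \tag{3}$$

For (a), take $d=q=\lceil N^{1/(h+1)}\rceil$ and the constant codewords $\xi_b\equiv b$, so that $\ell=0$. For (b), take the same codewords with $d=q=2$ and $h=k$.

For (c), keep $d=\lceil N^{1/(h+1)}\rceil$, and take $\ell=\lfloor\epsilon k\rfloor$ and $q$ as stated. A given word agrees in more than $\ell$ positions with at most

$$\binom{k}{\ell+1}q^{k-\ell-1}\le2^kq^kq^{-\epsilon k}\le2^{-k}q^k$$

words. Greedy selection therefore yields at least $2^k\ge d$ codewords. Since $2^\ell\le2N^\epsilon$, (3) gives the profit bound. Each of the $2h+1$ layers of the market has at most $d^h2^{kq^h}\le(2N)^{h+q^h}$ cells. ∎

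For shared tables, sufficient depth removes the benefit of randomization altogether.

**Theorem 3.** *For all $N,h\ge1$,*

$$\kappa_{\rm cor}(N,h)\le1+(N-1)(1-p)^h,\qquad p=\binom{N^2}{N}^{-1}.$$

*Proof:* Let $V_h=[N]$. Let $V_{j-1}$ consist of the pairs $(l,X)$, where $l\in[N^2]$ and $X$ is an $N$-subset of $V_j$. The children of $(l,X)$ are the elements of $X$.

Put $X_h=V_h$. For $j=h,\dots,1$, draw $X_{j-1}$ uniformly among the $N$-subsets of $[N^2]\times\{X_j\}$. Consecutive sets are completely joined, so $U=X_0$ is linked.

Fix $\pi$ and condition on $X_j,\dots,X_h$. Among the $N^2$ vertices $(l,X_j)$, some $N$ choose the same child. Hence $\pi$ is constant on $X_{j-1}$ with conditional probability at least $p$. If this happens for any $j$, then $|\pi^h(U)|=1$. Apply (2) and average over $\pi$ and $U$. ∎

### B. Randomized Bellman Recursion

From now on, $\pi(s)\in C(s)$ whenever $C(s)$ is nonempty. We implement $\pi$ by broadcasting the table

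$$Q(s,c)=\begin{cases}1+r(s,c)&\text{if } c=\pi(s),\\-1&\text{otherwise.}\end{cases} \tag{4}$$

Maximizing $\Phi$ then awards each nominated request to a taxi with the largest reward among those that nominate it.

Suppose $\pi$ is defined on $S_t,\dots,S_{T-1}$. Each option $(s,c)$ of step $t$ generates the route $(s,c),(c,\pi(c)),\dots$. For a set $O$ of such options, let

$$F_t(O)=\sum_{c'}\max\{r(s',c'):\ (s',c')\text{ lies on a route generated by }O\},$$

where an empty maximum is zero. Under (4), taxis occupying a set $X\subseteq S_{t-1}$ go on to earn

$$J_{t-1}(X)=F_t(\{(s,\pi(s)):s\in X,\ C(s)\neq\emptyset\}),$$

and we set $J_T=0$. In particular, $J=J_0$. If the options in $O$ have distinct requests, forming a set $X\subseteq S_t$, then

$$F_t(O)=\sum_{(s,c)\in O}r(s,c)+J_t(X). \tag{5}$$

For $\theta>0$, let $A_{c,\theta}$ be the set of step-$t$ options whose route enters $c$ with reward at least $\theta$. Then

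$$F_t(O)=\sum_c\int_0^\infty\mathbf 1[O\cap A_{c,\theta}\ne\emptyset]\,d\theta. \tag{6}$$

These sets form a laminar family. Sets with the same $c$ are nested, and sets with different requests of the same step are disjoint. If $c$ belongs to an earlier step than $c'$ and the two sets meet, then $A_{c,\theta}\subseteq A_{c',\theta'}$, because all routes through $c$ continue identically. Thus $F_t$ is a weighted coverage function of a laminar family. In particular, it is monotone and submodular.

**Algorithm 1** Randomized Bellman recursion with list size $K$.

```
for t = T, ..., 1 do
    form F_t from the values of π already drawn
    for each s in S_{t-1} with C(s) nonempty do
        L(s) = a set of min{K, |C(s)|} options at s that maximizes F_t
        draw (s, π(s)) uniformly from L(s), with fresh randomness
    end for
end for
broadcast the table (4)
```

Each list can be computed in polynomial time by dynamic programming over the laminar family. For $K=1$, the algorithm is the Bellman recursion of a single taxi. For larger $K$, each cell picks at random among the $K$ continuations that are jointly most valuable.

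**Theorem 4.** *In a market of depth at most $h$, Algorithm 1 with $K=\lfloor N^{1/(h+1)}\rfloor$ satisfies (1) with $\kappa=(1-1/e)K$. With $K=1$ it is deterministic and satisfies (1) with $\kappa=1$ at every depth.*

*Proof:* Fix $U$ and optimal disjoint routes $P_1,\dots,P_N$. Let $v_i^t$ be the reward of $P_i$ in its first $t$ steps, and let $v_i=v_i^T$. Let $s_i^t$ be the cell of $P_i$ in $S_t$, if there is one. For $I\subseteq[N]$, define

$$Z_t(I)=\max_{W\subseteq I,\ |W|\le K}\Big[\sum_{i\in W}v_i^t+J_t(\{s_i^t:i\in W\})\Big],$$

omitting cells that do not exist. This is the best profit of at most $K$ taxis that follow the optimum for $t$ steps and then follow $\pi$. By monotonicity, $J(U)\ge Z_0([N])$. Also, $Z_T(I)$ is the sum of the $K$ largest values $v_i$ with $i\in I$, or of all of them if $|I|<K$.

We claim that for every fixed $I$,

$$\mathrm E\,Z_{t-1}(I)\ge\mathrm E\,Z_t(I'), \tag{7}$$

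where $I'$ is an independent $(1/K)$-sample of $I$ if $t$ is a decision step, and $I'=I$ otherwise.

To prove this, condition on the values of $\pi$ on $S_t,\dots,S_{T-1}$. This fixes $F_t$ and the lists on $S_{t-1}$. Give each $i\in I$ a *status*, which is absent, idle, or an option at $s_i^{t-1}$. Define

$$\Psi=\max_W\Big[\sum_{i\in W}v_i^{t-1}+F_t(\text{options held by }W)\Big],$$

where $W$ ranges over sets of at most $K$ indices that are not absent.

Let $e_i$ be the option that $\pi$ chooses at $s_i^{t-1}$, and let $o_i$ be the option of $P_i$ at step $t$. Each is taken to be idle if it does not exist. With statuses $e_i$, we have $\Psi=Z_{t-1}(I)$. With statuses $o_i$ on $I'$ and all other indices absent, (5) gives $\Psi=Z_t(I')$.

If $t$ is not a decision step, then $e_i=o_i$ whenever $o_i$ is not idle. So (7) follows from the monotonicity of $F_t$.

At a decision step, we replace the statuses one index at a time. Fix all statuses except that of $i$, and view $\Psi$ as a function of this one. We always have $\Psi(e_i)\ge\Psi(\text{absent})$. If $o_i$ is idle, we also always have $\Psi(e_i)\ge\Psi(o_i)$.

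If $o_i$ is an option, some $e\in L(s_i^{t-1})$ satisfies $\Psi(e)\ge\Psi(o_i)$. This is immediate if a set $W$ attaining $\Psi(o_i)$ omits $i$. Otherwise it follows from Lemma 1 of the Appendix, applied to the at most $K-1$ options held by $W-i$.

The cells $s_i^{t-1}$ are distinct, so $e_i$ is independent of the other statuses. It equals $e$ with probability at least $1/K$. In all cases,

$$\mathrm E\,\Psi(e_i)\ge\tfrac1K\Psi(o_i)+\big(1-\tfrac1K\big)\Psi(\text{absent}).$$

Making this replacement for every $i\in I$ proves (7).

Iterating (7) gives $\mathrm E\,J(U)\ge\mathrm E\,Z_T(I)$, where $I$ is a $p$-sample of $[N]$ with $p\ge K^{-h}$. If $K=1$, then $I=[N]$, and $J(U)\ge\max_iv_i\ge\mathrm{OPT}(U)/N$.

For $K=\lfloor N^{1/(h+1)}\rfloor$ we have $p\ge K/N$. For $\theta>0$, let $m_\theta$ be the number of $i\in[N]$ with $v_i\ge\theta$, and let $Y_\theta$ be the number of these that lie in $I$. Every integer $y\ge0$ satisfies $\min\{K,y\}\ge K(1-(1-1/K)^y)$. Therefore

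$$\mathrm E\min\{K,Y_\theta\}\ge K\big(1-(1-p/K)^{m_\theta}\big)\ge K\big(1-e^{-m_\theta/N}\big)\ge(1-1/e)\frac{Km_\theta}{N},$$

where the last step uses $m_\theta\le N$. Finally, $Z_T(I)=\int_0^\infty\min\{K,Y_\theta\}\,d\theta$ and $\mathrm{OPT}(U)=\int_0^\infty m_\theta\,d\theta$. Integrating over $\theta$ completes the proof. ∎

Algorithm 1 builds its lists from the downstream choices that were actually drawn. If we use only the distribution of those choices, the lists become deterministic and the policy lies in **ind**. With suitable list sizes, this variant matches Theorem 1.

**Theorem 5.** *For all $N,h\ge1$, we have $\kappa_{\rm ind}(N,h)\ge N^{2^{-h}}/600$.*

*Proof:* The bound improves as $h$ decreases, so we may assume the depth is exactly $h$. If $N^{2^{-h}}<64$, Theorem 4 with $K=1$ suffices. Otherwise, put $n_0=\lfloor N^{2^{-h}}/64\rfloor$ and $\beta_0=1$. For $0\le j<h$, define

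$$\lambda_j=2^{j+2},\quad K_j=\lambda_jn_j,\quad g_j=\lambda_j^2n_j,\quad n_{j+1}=g_jn_j=K_j^2,\quad \beta_{j+1}=\frac{\beta_j}{g_j+2K_j+1}.$$

We define the policy backward in time. Let $\bar F_t=\mathrm E\,F_t$ and $\bar J_t=\mathrm E\,J_t$. The function $\bar F_t$ is monotone and submodular. At a decision step $t$ that is followed by $j$ further decision steps, each cell lists $K_j$ of its options greedily with respect to $\bar F_t$, or all of them if it has fewer. It then draws one uniformly from its list. At any other step, a cell takes its only option, if it has one.

We claim the following. Suppose $j$ decision steps remain after step $t$, and $X\subseteq S_t$ has at most $n_j$ cells. Then $\bar J_t(X)$ is at least $\beta_j$ times the total reward of any disjoint routes starting from $X$.

The claim is trivial for $t=T$. Assume it for $t$, and consider disjoint routes from a set $X\subseteq S_{t-1}$. Discard the empty routes. By (5), the induction hypothesis, and $\beta_j\le1$, the first options $O$ of any group of at most $n_j$ routes satisfy

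$$\bar F_t(O)\ge\beta_j\cdot(\text{total reward of the group}). \tag{8}$$

If $t$ is not a decision step, then $|X|\le n_j$ and $\pi$ selects all these first options. So (8) proves the claim for $t-1$.

If $t$ is a decision step, then $|X|\le n_{j+1}$. Split the routes into $g_j$ groups of size at most $n_j$. Since $n_{j+1}/K_j=K_j$, Lemma 2 of the Appendix shows that the left sides of (8) sum to at most $(g_j+2K_j+1)\bar J_{t-1}(X)$. This proves the claim with $\beta_{j+1}$.

It remains to estimate the parameters. Since $2K_j+1\le3g_j/\lambda_j$ and $\sum_j1/\lambda_j\le1/2$,

$$\beta_hn_h\ge n_0\prod_{j<h}(1+3/\lambda_j)^{-1}\ge e^{-3/2}n_0 .$$

Since $\sum_{j\ge0}(j+2)2^{-j}=6$,

$$n_h^{2^{-h}}=n_0\prod_{j<h}\lambda_j^{2^{-j}}\le64n_0\le N^{2^{-h}}.$$

Thus $n_h\le N$. Apply the claim to the $n_h$ most valuable routes of an optimal solution, and use the monotonicity of $\bar J_0$. This gives

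$$\mathrm E\,J(U)\ge\frac{\beta_hn_h}{N}\,\mathrm{OPT}(U).$$

The theorem follows from $n_0\ge N^{2^{-h}}/128$ and $128e^{3/2}<600$. ∎

### C. Effective Fleet Size

The preceding results combine into our main theorem.

**Theorem 6.** *Under Assumptions 1–4, for all $N\ge2$ and $h\ge1$,*

$$\kappa_{\rm det}=1,\qquad \frac{N^{2^{-h}}}{600}\le\kappa_{\rm ind}\le4N^{2^{-h}},$$

$$(1-1/e)\lfloor N^{1/(h+1)}\rfloor\le\kappa_{\rm cor}\le\kappa_{\rm rte}\le(h+1)N^{1/(h+1)}.$$

*For fixed $N$, we have $\kappa_{\rm cor}\to1$ as $h\to\infty$. For $h\ge\log_2N$, we have $1\le\kappa_{\rm rte}\le1+\lceil\log_2N\rceil$.*

*Proof:* The classes are nested. Theorems 1–3 give the upper bounds, and Theorems 4 and 5 give the lower bounds. ∎

## IV. Examples

### A. Greedy Dispatch Versus the Exact Bellman Table

The guarantee $\kappa=1$ in Theorem 4 uses the table (4), which scores only the Bellman action positively. The rule of [1] scores every action by $Q^*$, and it can do worse. This example uses the stationary discounted model of [1], with discount factor $\gamma$.

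Place cells $a$ and $b$ at the points $0$ and $-1$ of a line. Let the sensing radius be $1$, and let the pickup cost equal the distance. Two requests appear at every step:

- Request $A$ starts at $0$, ends at $a$, and pays $1$ more than its trip cost.
- Request $B$ starts at $1/2$, ends at $b$, and pays $1/2$ more than its trip cost.

Then $r(a,A)=1$ and $r(b,A)=r(a,B)=0$, while $B$ is out of range from $b$. Including the pair $(b,B)$ in the MDP, with its reward $-1$, does not affect the following values:

$$Q^*(a,A)=\frac1{1-\gamma},\qquad Q^*(b,A)=\frac{\gamma}{1-\gamma},\qquad Q^*(a,B)=\frac{\gamma^2}{1-\gamma}.$$

Put one taxi in each cell. If $\gamma+\gamma^2>1$, which holds for the value $\gamma=0.8$ used in [1], the unique maximizer of $\Phi$ gives $B$ to the taxi at $a$ and $A$ to the taxi at $b$. The taxis trade places and earn zero, and the same happens at every later step. Greedy dispatch gives $A$ to the taxi at $a$ and earns $1$ per step, which is optimal.

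The potential credits both taxis with the same future fares, and it gives up present profit to keep both credits. So the reversal reported in [1] can occur with no estimation error. We do not claim that this mechanism accounts for those particular experiments.

### B. A Fleet of One Hundred Taxis

Take $N=100$, the fleet size of the Chicago study in [1], and evaluate (3) with $\ell=0$. The choices $(h,d)=(1,10)$, $(2,5)$, and $(6,2)$ give markets in which every route policy, from its worst start, earns at most $19\%$, $12\%$, and $7.6\%$ of the optimum. These are worst-case figures on very large maps and are not predictions for a real city.

## V. Conclusion

We determined how much of a fleet an agent-agnostic plan can use in the worst case, when demand is known and taxis move only by serving requests. At fixed depth $h$, the effective fleet size has exponent $0$ for deterministic tables, $2^{-h}$ for independent randomization, and $1/(h+1)$ for random tables. Neither more accurate estimation nor better conflict resolution changes these limits. To exceed the last one, a method must leave the model, for example by putting fleet positions into its plan or by allowing empty repositioning.

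Three questions remain open. For random tables and routes, our bounds differ by a factor $O(h)$. For taxi-specific routes at unbounded depth, we know only that $\kappa$ lies between $1$ and $1+\lceil\log_2N\rceil$. Finally, we obtained maps of polynomial size only for deterministic tables and in Theorem 2(c), where $h$ and $\epsilon$ are fixed. The effective fleet size on maps with $O(N)$ cells is unknown.

## Appendix

### A. An Exchange Lemma for Laminar Coverage

**Lemma 1.** *Let $f(O)=\sum_{A\in\mathcal A}w_A\mathbf 1[O\cap A\ne\emptyset]$, where $\mathcal A$ is a finite laminar family and $w_A\ge0$. Let $L$ maximize $f$ among the subsets of a set $D$ that have size $\min\{K,|D|\}$. For every $o\in D$ and every set $W$ with $|W|<K$, some $e\in L$ satisfies $f(W+e)\ge f(W+o)$.*

*Proof:* We may assume $o\notin L$. Then $|L|=K$, and $f(L)\ge f(L-e+o)$ for all $e\in L$. Below, "member" means a member of $\mathcal A$.

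*Case 1: some member contains $o$, misses $W$, and meets $L$.* The members containing $o$ form a chain, so there is a smallest such member $A$. Choose $e\in A\cap L$.

Let $\alpha$ be the total weight of the members that contain $e$ but not $o$. Let $\beta$ be the total weight of those that contain $o$ but not $e$. By laminarity, members of both kinds are strictly contained in $A$, so they miss $W$. By the minimality of $A$, those of the second kind also miss $L$. Hence

$$f(W+e)-f(W+o)=\alpha-\beta\ge f(L)-f(L-e+o)\ge0 .$$

*Case 2: every member that contains $o$ and misses $W$ also misses $L$.* Then, for every $e\in L$,

$$f(o\mid W)\le f(o\mid L)\le f(o\mid L-e)\le f(e\mid L-e).$$

Let $A_e$ be the union of the members whose intersection with $L$ is exactly $\{e\}$. By laminarity, the $K$ sets $A_e$ are pairwise disjoint. Since $|W|<K$, one of them misses $W$. For that $e$, we have $f(e\mid W)\ge f(e\mid L-e)\ge f(o\mid W)$. ∎

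### B. Sampling from Greedy Lists

**Lemma 2.** *Let $f$ be monotone and submodular, with $f(\emptyset)=0$. For $i\in[n]$, let $L_i$ consist of $\min\{K,|D_i|\}$ elements of a nonempty set $D_i$, chosen greedily by marginal value. Draw $e_i\in L_i$ uniformly and independently, and let $\mu=\mathrm E\,f(\{e_1,\dots,e_n\})$. For any elements $o_i\in D_i$ and any partition of $[n]$ into $g$ possibly empty groups $I_1,\dots,I_g$,*

$$\sum_{l=1}^gf(\{o_i:i\in I_l\})\le\Big(g+K+1+\frac nK\Big)\mu .$$

*Proof:* Let $Y=\{e_1,\dots,e_n\}$, and let $\Delta_i=|L_i|^{-1}\sum_{e\in L_i}\mathrm E\,f(e\mid Y)$. By submodularity and independence,

$$\Delta_i\le\mathrm E\,f(e_i\mid\{e_1,\dots,e_{i-1}\}),$$

so $\sum_i\Delta_i\le\mu$. Submodularity also gives $\mathrm E\,f(L_i\mid Y)\le K\Delta_i$, and hence $f(L_i)\le\mu+K\Delta_i$.

If $o_i\notin L_i$, each of the $K$ greedy increments is at least $f(o_i\mid L_i)$. So $f(o_i\mid L_i)\le f(L_i)/K$, and this also holds trivially when $o_i\in L_i$. Therefore

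$$\mathrm E\,f(o_i\mid Y)\le\mathrm E\,f(L_i\mid Y)+f(o_i\mid L_i)\le(K+1)\Delta_i+\mu/K .$$

Each group satisfies $f(\{o_i:i\in I_l\})\le\mu+\sum_{i\in I_l}\mathrm E\,f(o_i\mid Y)$. Summing over the groups proves the lemma. ∎
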